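# From independent to dependent samples: probability bounds for symmetric statistics of Gaussian and noisy functional data

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper compares a dependent sample, with law $P$, and an independent sample having the same marginal distribution, with law $P_0$. The dependent sample is assumed to come from a hidden process observed through independent noise. The noise satisfies an integrability and a continuity condition, and the hidden process satisfies a Hölder inequality for products, with exponent $\tau$. We prove that $P(A)\le C\,P_0(A)^{1/p}$ for every $p>\tau$ and every permutation invariant event $A$, where $C$ depends neither on $A$ nor on the sample size. For Gaussian samples whose correlation spectrum lies in $[\lambda_-,\lambda_+]\subset(0,\infty)$, under a summability condition in the case of curves, every $p>\lambda_+$ is allowed, and no $p$ below the top of the spectrum is. In these models all deviation and moment bounds for symmetric statistics therefore pass from independent to dependent data. We also treat small windows and, under a compactness condition, α-mixing hidden processes. The results are applied to the bootstrap in functional nonparametric regression.

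**MSC 2020 subject classifications:** 60E15, 62G08, 62G09, 62M10.

**Keywords and phrases:** Functional data, dependence, symmetric statistics, decoupling, exponential inequalities, bootstrap.

**Contents:** 1. Introduction. 2. The model and the estimator. 3. Nonasymptotic theory. 4. Examples. 5. Application to the bootstrap. 6. Concluding remarks. 7. Some technical lemmas. 8. Proofs of the main results.

## 1. Introduction

Much of the theory of nonparametric time series analysis has been developed twice. A method is first studied for independent observations, and the study is then repeated under a mixing condition. Functional regression has followed this path (see Ferraty and Vieu, 2006 [8]), and so has its bootstrap. Ferraty, Van Keilegom, and Vieu (2010) [7] dealt with independent data. Raña, Aneiros, Vilar, and Vieu (2016) [14] obtained almost sure validity under α-mixing by going through that proof and replacing its moment and exponential inequalities. They left open bandwidth selection, the pairs bootstrap and dependent errors, each of which would call for a further repetition.

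All these procedures are unchanged when the sample is reordered. One may therefore ask for a single inequality,

$$\mathbb E\,T\le C\,(\mathbb E_0\,T^p)^{1/p}, \tag{1.1}$$

valid for every sample size $n$ and every symmetric statistic $T\ge0$. Here $\mathbb E_0$ refers to independent observations with the same marginal law, and $C$ must not depend on $n$ or $T$. Such an inequality carries over exponential bounds and risk bounds, and almost sure results proved by the Borel–Cantelli lemma. Convergence in total variation or contiguity would give none of these.

Earlier work related to (1.1) is of three kinds. The first treats particular forms of $T$. For products $T=\prod g(Z_i)$ of Gaussian variables, (1.1) is the decoupling inequality of Klein, Landau, and Shucker (1982) [12]; see Chen, Dafnis, and Paouris (2015) [5] for the sharp exponent. Sums and suprema of sums are treated, under various dependence conditions, by Samson (2000) [16], Adamczak (2008) [1] and Rio (2017) [15].

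The second kind concerns the weak effect of dependence on local smoothers, called whitening by windowing (Hart, 1996 [10]). Neumann (1998) [13] explained it by coupling the set of observed values with an independent sample, so that the two sets differ in few points.

The third kind is closest to our method. Han and Niles-Weed (2024) [9] bounded, uniformly in $n$, the $\chi^2$-divergence between a shuffled sample of independent, non-identically distributed variables and an i.i.d. sample. This is (1.1) with $p=2$ for such variables. Related second moment bounds for broken samples are in Bai and Hsing (2005) [2] and Jiao, Wu, and Xu (2025) [11].

Our aim is to prove (1.1) for dependent data. The main theorem says that if a process satisfies the inequality for products, then after regular independent noise is added, however little, it satisfies the inequality for all symmetric statistics, with an arbitrarily small loss in the exponent. No Markov property or stationarity is used. A Gaussian sample with a well conditioned correlation matrix already contains such noise. In that case we find the exact threshold for $p$, which is the largest eigenvalue of the matrix. The same holds for Gaussian curves when the dependence of their high order scores decays fast enough. To our knowledge these results are new even for a scalar Gaussian AR(1) sequence.

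Section 2 presents the model, and Section 3 the assumptions and results. Section 4 gives examples and Section 5 deals with the bootstrap. Limitations are discussed in Section 6. The proofs are in Sections 7 and 8.

## 2. The model and the estimator

Let $S_1,\dots,S_n$ be hidden variables with values in a standard Borel space $\mathbb S$ and common law $\nu$. Given $S=(S_1,\dots,S_n)$, let $Z_1,\dots,Z_n$ be independent, with values in a standard Borel space $E$ and

$$P(Z_i\in dz\mid S)=k(S_i,z)\,\mu(dz). \tag{2.1}$$

Here $k>0$ is measurable and $\mu$ is the marginal law of $Z_i$, so that $\int k(s,z)\nu(ds)=1$ for almost every $z$. We write $k_s=k(s,\cdot)$. The symbols $P_0$ and $\mathbb E_0$ refer to the case where $Z_1,\dots,Z_n$ are i.i.d. with law $\mu$. A function or an event is *symmetric* if it is measurable and invariant under permutations of the observations.

The regression data may be any function $(\boldsymbol\chi_i,Y_i)=\Upsilon(Z_i,\zeta_i)$, where the $\zeta_i$ are i.i.d. uniform on $[0,1]$ and independent of everything else. Adjoining $\zeta_i$ to $Z_i$ leaves $k$ unchanged, so we regard the data as functions of $Z_i$. In the model

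$$Y_i=m(\boldsymbol\chi_i)+\varepsilon_i,\qquad \mathbb E(\varepsilon_i\mid\boldsymbol\chi_i)=0,$$

both the curves and the errors may thus be dependent. Given a semi-metric $d$, a kernel $K$ supported on $[0,1]$ and a fixed curve $\chi$, the usual estimator is

$$\widehat m_h(\chi)=\frac{\sum_iK(d(\boldsymbol\chi_i,\chi)/h)\,Y_i}{\sum_iK(d(\boldsymbol\chi_i,\chi)/h)},$$

with $0/0=0$. It is symmetric, and it remains so when $h$ is chosen by leave-one-out cross-validation or $d$ is built from empirical principal components. We put $F_\chi(h)=P(d(\boldsymbol\chi_1,\chi)\le h)$.

## 3. Nonasymptotic theory

### 3.1. Assumptions

For $r>1$ we write $r'=r/(r-1)$.

- **(H1)** There is $\tau\ge1$ such that, for every measurable $g\ge0$,
$$\mathbb E\prod_{i=1}^ng(S_i)\le\Big(\int g^\tau d\nu\Big)^{n/\tau}.$$
- **(H2)** For every $r\ge2$ there are $U_r\in L^r(\mu)$ and $V_r\in L^{r'}(\nu)$ such that $k(s,z)\le V_r(s)U_r(z)$.
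- **(H3)** For every $r\ge2$ and $\eta>0$, the space $\mathbb S$ is covered by countably many measurable sets $G$, each having a measurable function $\omega_G$ such that, for all $s,t\in G$,
$$|k_s/k_t-1|\le\omega_G\qquad\text{and}\qquad\int\omega_G^r\,k_t\,d\mu\le\eta .$$

Only (H1) concerns dependence. It is (1.1) for products of the hidden variables. A condition of this type is unavoidable, since products are symmetric. Assumptions (H2) and (H3) concern a single observation: they ask that the noise density be integrable enough and vary continuously with the hidden state.

Some noise is needed. If $S_{2i-1}=S_{2i}$, with independent pairs and a continuous law, then (H1) holds with $\tau=2$. Yet a tie among the $S_i$ is certain, and it is impossible under independence.

### 3.2. Main result

**Theorem 3.1.** *Assume (2.1) and (H1)–(H3), and let $p>\tau$. There is a constant $C$, depending only on $p,\tau,\nu,\mu$ and $k$, such that for every $n$ and every symmetric $T\ge0$,*

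$$\mathbb E\,T(Z_1,\dots,Z_n)\le C\,\big(\mathbb E_0\,T(Z_1,\dots,Z_n)^p\big)^{1/p}.$$

*In particular, $P(A)\le C\,P_0(A)^{1/p}$ for every symmetric event $A$.*

Thus a bound $e^{-nc}$ under independence becomes $Ce^{-nc/p}$, as if the sample size were $n/p$. A bound on the $L^{qp}$ risk of a symmetric estimator under independence gives a bound of the same order on its $L^q$ risk under dependence. If $\sum_nP_0(A_n)^{1/p}<\infty$, then almost surely only finitely many of the symmetric events $A_n$ occur.

For an illustration, let $T=\sup_f\sum_if(Z_i)$ over a countable class of centred functions bounded by one. Put $v=n\sup_f\int f^2d\mu+2\mathbb E_0T$. The inequality of Bousquet (2002) [4] for independent data immediately gives

$$P\big(T\ge\mathbb E_0T+\sqrt{2vx}+x/3\big)\le Ce^{-x/p},\qquad x>0.$$

The centring and the variance here are those of the independent sample.

### 3.3. Gaussian samples

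Let $D\in\{1,2,\dots,\infty\}$ and $Z_i=(Z_{ij})_{j\le D}$. Suppose that all the $Z_{ij}$ are jointly Gaussian and that, for each $i$, they are independent standard normal variables. For Gaussian curves they are the standardized principal component scores. Let $\Gamma$ be the covariance matrix of the whole array. Below, $v=(v_{ij})$ ranges over finitely supported arrays and $|v|$ is the Euclidean norm.

- **(G)** There are $0<\lambda_-\le\lambda_+<\infty$ such that $\lambda_-|v|^2\le\langle\Gamma v,v\rangle\le\lambda_+|v|^2$. If $D=\infty$, there are also $\gamma_j>0$ with $\sum_j\gamma_j^{1/2}<\infty$ and $|\langle(\Gamma-I)v,v\rangle|\le\sum_{i,j}\gamma_jv_{ij}^2$.

**Theorem 3.2.** *Assume (G).*

*(a) For every $\tau>\lambda_+$, the law of the sample has a representation (2.1) satisfying (H1)–(H3), in which $\nu,\mu,k$ depend only on $\tau,D,\lambda_\pm$ and $(\gamma_j)$. Hence (1.1) holds for every $p>\lambda_+$ and every symmetric $T\ge0$, with $C$ depending only on $p,D,\lambda_\pm$ and $(\gamma_j)$.*

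*(b) If $1<p<\|\Gamma\|$, no finite constant makes (1.1) true for all symmetric $T\ge0$, even for the given $n$ and $\Gamma$.*

The threshold is therefore exact for every matrix satisfying (G). Symmetry is what removes the dependence on $n$. For finite $D$ and unrestricted $T$, Jensen's inequality shows that the best constant is at least $(\det\Gamma)^{-1/(2p)}$. This grows exponentially with $n$ for an AR(1) sequence with nonzero coefficient.

### 3.4. Small windows and α-mixing

A symmetric event is *local to* $\mathcal W\subset E$ if it is determined by the observations that fall in $\mathcal W$.

**Theorem 3.3.** *Assume (2.1) and (H1)–(H3), and let $\epsilon>0$.*

*(a) For $p>\tau$ there is $\delta>0$, not depending on $n$, such that*
$$|P(A)-P_0(A)|\le\epsilon\,P_0(A)^{1/p}$$
*whenever $\mu(\mathcal W)\le\delta$ and $A$ is local to $\mathcal W$.*

*(b) If $k$ is bounded on $\mathbb S\times E_0$, the same holds for every $p>1$ and windows $\mathcal W\subset E_0$.*

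Part (b) extends whitening by windowing to upper bounds for arbitrarily rare events, with almost no loss in the exponent. There is no restriction on $n\mu(\mathcal W)$.

Arithmetic α-mixing, which is the condition used in [14], does not give exponential bounds even for sums. A remainder term then appears.

**Theorem 3.4.** *Assume (2.1), and that (H3) holds with finite covers. Let $(S_i)$ be stationary and α-mixing, with $\alpha(j)=O(j^{-a})$ for some $a>1$. For every $p>1$ there is $C$ such that, for all $n\ge3$ and all symmetric events $A$,*

$$P(A)\le Cn^{C}P_0(A)^{1/p}+C\Big(\frac{\log n}{n}\Big)^{(a-1)/2}.$$

The remainder is summable when $a>3$.

## 4. Examples

### 4.1. Hidden processes

If the indices can be divided into $\tau$ classes, each consisting of independent variables, (H1) follows from Hölder's inequality. This covers finite range dependence in time or space, and clusters of bounded size.

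For a stationary Markov chain whose transition operator $Q$ is a contraction from $L^2(\nu)$ to $L^4(\nu)$, iterating $\|g\,Qf\|_2\le\|g\|_4\|f\|_2$ gives (H1) with $\tau=4$. If only $Q^j$ has this property, Hölder's inequality gives $\tau=4j$.

### 4.2. Gaussian curves

Suppose that the scores are independent AR(1) sequences with coefficients $\varrho_j$, where $\varrho=\sup|\varrho_j|<1$ and $\sum|\varrho_j|^{1/2}<\infty$. Their spectral densities show that (G) holds with

$$\lambda_+=\frac1{\lambda_-}=\frac{1+\varrho}{1-\varrho},\qquad\gamma_j=\frac{2|\varrho_j|}{1-\varrho}+j^{-4}.$$

Some decay is necessary. If all $\varrho_j$ equal the same nonzero number, the symmetrized law of $(Z_1,Z_2)$ is singular with respect to $\mu\otimes\mu$.

The curves in the two simulation models of [14] are functions of one and of two stationary Gaussian sequences, together with independent noise. Theorem 3.2 applies to them with any $p>17/3$ and any $p>19$, respectively.

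### 4.3. Smooth signals with rough noise

Let $Z_i=S_i+W_i$, where the $W_i$ are independent Brownian motions on $[0,1]$, independent of $S$. Let the signals lie in a closed bounded set $\mathbb S\subset C^2[0,1]$ of functions vanishing at zero. The Cameron–Martin formula and integration by parts give

$$|\log k_s(z)-\log k_t(z)|\le C\|s-t\|_{C^2}(1+\|z\|_\infty).$$

Averaging over $t$ shows that $k_s(z)\le e^{C(1+\|z\|_\infty)}$. Hence (H2) holds with constant $V_r$, and (H3) holds with small balls of $C^2[0,1]$. Theorem 3.3(b) applies to balls of the supremum norm, and the covers are finite if $\mathbb S$ is compact.

## 5. Application to the bootstrap

Let $H_n$ and $H_n^0$ be the distribution functions of $\widehat m_h(\chi)-m(\chi)$ under $P$ and $P_0$, for a deterministic bandwidth $h=h_n$. Let $H_n^*$ be any estimate of this distribution function that is symmetric in the observations. The naive and wild bootstraps of [14] and the pairs bootstrap are of this kind, also with a cross-validated pilot bandwidth.

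**Corollary 5.1.** *Suppose that (2.1) and (H1)–(H3) hold for all $n$ with the same $\tau,\nu,\mu,k$, and let $p>\tau$.*

*(a) If $F_\chi(h_n)\to0$, there is a sequence $\epsilon_n\to0$ such that, for all $t>0$,*
$$P\big(\|H_n^*-H_n\|_\infty>t+\epsilon_n\big)\le C\,P_0\big(\|H_n^*-H_n^0\|_\infty>t\big)^{1/p}.$$
*Thus consistency in probability passes from independent to dependent data. If the right side is summable for each $t>0$, then $\|H_n^*-H_n\|_\infty\to0$ almost surely.*

*(b) Let a confidence interval for $m(\chi)$ be symmetric in the observations, with non-coverage probabilities $\alpha_n$ under $P$ and $\alpha_n^0$ under $P_0$. Then $\alpha_n\le C(\alpha_n^0)^{1/p}$. If the interval uses only observations with $d(\boldsymbol\chi_i,\chi)\le l_n$, and $F_\chi(l_n)\to0$, then*
$$|\alpha_n-\alpha_n^0|\le\epsilon_n(\alpha_n^0)^{1/p}\quad\text{with }\epsilon_n\to0.$$

*Proof.* Theorem 3.3(a) gives $\|H_n-H_n^0\|_\infty\to0$ and the last assertion. The rest follows from Theorem 3.1 and the Borel–Cantelli lemma. ∎

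The wild bootstrap interval with pilot bandwidth $b$ uses only curves within distance $h+b$ of $\chi$. If $F_\chi(h+b)\to0$, its coverage under dependence therefore differs by $o(1)$ from its coverage under independence. This holds with dependent errors, and it needs no smoothness of $m$ and no regularity of $F_\chi$. Whether the coverage is the nominal one becomes a question about independent data.

## 6. Concluding remarks

For the models of Section 3, upper bounds on probabilities of symmetric events need to be proved only under independence. The price is a power, which is optimal for Gaussian data, and a constant.

Several limitations remain. The constant comes from a partition of the hidden space and is not explicit. We prove no reverse inequality. Our dependence conditions neither contain nor are contained in those of [14], and Corollary 5.1 takes the result for independent data as an input.

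Finally, the overlapping pairs of an exact autoregression, $Y_i=G(\boldsymbol\chi_{i+1})$, are not covered. They cannot be when the response has a continuous law. The event that some response equals $G$ of another observed curve is then certain, whereas it is impossible under $P_0$.

## 7. Some technical lemmas

Throughout, $r\ge2$, $\phi(x)=x^2+|x|^r$ and $\Sigma(\xi)=\sum_i\xi(S_i)$.

For probabilities $M,M'$ on $E^n$, let $R_p(M,M')\ge1$ be the best constant in

$$\int T\,dM\le R_p(M,M')\Big(\int T^pdM'\Big)^{1/p},\qquad T\ge0\text{ symmetric}.$$

By duality, it is the $L^{p'}$ norm of the density of the symmetrization of $M$ with respect to that of $M'$. We shall use three elementary rules:

$$\begin{aligned}
R_{pq}(M,M'')&\le R_p(M,M')\,R_q(M',M'')^{1/p},\\
R_p(M_1\otimes M_2,M_1'\otimes M_2')&\le R_p(M_1,M_1')\,R_p(M_2,M_2'),\\
R_p(M,M')&\le w\,R_p(\widetilde M,M')\quad\text{if }M\le w\widetilde M .
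\end{aligned}\tag{7.1}$$

The first and third follow from the definition. For the second, symmetrize within each block and apply Hölder's inequality to the product of the two densities.

The first two lemmas build on the expansion and on the bound for elementary symmetric polynomials in Han and Niles-Weed (2024) [9]. Combining an $\ell^1$ bound with their $\ell^2$ bound is what allows moments of every order.

**Lemma 7.1.** *For $a\in\mathbb R^n$ and $1\le j\le n$, put*
$$\mathcal N_j(a)=\min\Big\{|a|_1,\ \Big|\sum_ia(i)\Big|+\sqrt j\,|a|_2\Big\}.$$
*Then*
$$\Big|\sum_{i_1,\dots,i_j\text{ distinct}}a_1(i_1)\cdots a_j(i_j)\Big|\le e^{7j}\prod_{l=1}^j\mathcal N_j(a_l).$$

*Proof.* By homogeneity we may assume that $\mathcal N_j(a_l)\le1$ for all $l$. Let $\epsilon_l$ be independent random signs and $a=j^{-1}\sum_l\epsilon_la_l$. By polarization, the sum equals $j^j\,\mathbb E[\epsilon_1\cdots\epsilon_j\,e_j(a)]$, where $e_j$ is the elementary symmetric polynomial of degree $j$.

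We have $|\sum_ia(i)|\le1$, and we can write $a=a'+a''$ with $|a'|_1\le1$ and $|a''|_2^2\le1/j$. For complex $x=x'+x''$,

$$\log|1+x|\le\operatorname{Re}x+\min(2|x|,|x|^2/2)\le\operatorname{Re}x+4|x'|+2|x''|^2 .$$

Hence $\prod_i|1+ta(i)|\le e^{7j}$ on the circle $|t|=j$. Cauchy's estimate gives $|e_j(a)|\le j^{-j}e^{7j}$. ∎

**Lemma 7.2.** *For $\epsilon\in(0,1]$ there are positive constants $\eta_0$ and $C_1$, depending only on $r$ and $\epsilon$, with the following property. Let $1+u_1,\dots,1+u_n$ be probability densities with respect to a probability $\lambda$, let $\bar u=n^{-1}\sum u_i$, and let $L$ be the symmetrization of $\prod_i(1+u_i(z_i))$. If $n^{-1}\sum\|u_i\|_2^2\le\eta_0$, then*

$$\|L-1\|_{L^r(\lambda^n)}\le\epsilon\exp\Big(C_1n\int\phi(\bar u)\,d\lambda\Big).$$

*Proof.* Expanding the product gives $L=1+\sum_{j=1}^nL_j$, with $L_j=\sum_{|J|=j}h_J$ and

$$h_J(z)=\frac{(n-j)!}{n!}\sum_{(i_l)_{l\in J}\text{ distinct}}\ \prod_{l\in J}u_{i_l}(z_l).$$

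Each $h_J$ is centred in each of its variables. Put $a(z)=(u_i(z)/n)_i$ and $y_j(z)=\min(2,\sqrt j\,|a(z)|_2)$. Since $u_i\ge-1$, we have $|a(z)|_1\le2+\bar u(z)$, and so

$$\mathcal N_j(a(z))\le g_j(z):=|\bar u(z)|+y_j(z).$$

As $n^j(n-j)!/n!\le e^j$, Lemma 7.1 yields $|h_J(z)|\le e^{8j}\prod_{l\in J}g_j(z_l)$. Moreover, $\int y_j^2d\lambda\le j\eta_0/n$.

Let $X,X'$ be independent with law $\lambda^n$, and set

$$\Delta_J=\sum_{I\subset J}(-1)^{|I|}h_J(X'_I,X_{J\setminus I}).$$

Then $\mathbb E(\Delta_J\mid X)=h_J(X)$. Exchanging $X_l$ and $X_l'$ changes the sign of $\Delta_J$ if $l\in J$ and leaves it unchanged otherwise. We may therefore multiply each $\Delta_J$ by $\prod_{l\in J}\epsilon_l$, with independent random signs, without changing the joint law. The inequality of Bonami (1970) [3] states that, for real coefficients $x_J$,

$$\Big\|\sum_{|J|=j}x_J\prod_{l\in J}\epsilon_l\Big\|_r\le(r-1)^{j/2}\Big(\sum x_J^2\Big)^{1/2}.$$

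Put $B_l=g_j(X_l)+g_j(X_l')$. For every $t>0$,

$$\sum_{|J|=j}\Delta_J^2\le e^{16j}\sum_{|J|=j}\prod_{l\in J}B_l^2\le e^{16j}t^{-j}\prod_{l=1}^n(1+tB_l^2).$$

Jensen's inequality, Bonami's inequality and independence now give

$$\|L_j\|_r\le\Big(e^8\sqrt{(r-1)/t}\Big)^j\big(\mathbb E(1+tB_1^2)^{r/2}\big)^{n/r}.$$

Because $y_j\le2$, the expectation is at most $1+C_1(\int\phi(\bar u)d\lambda+j\eta_0/n)$, where $C_1$ depends only on $r$ and $t$. Choose $t$ with $e^8\sqrt{(r-1)/t}=\epsilon/4$, and then $\eta_0$ with $e^{C_1\eta_0}\le2$. We obtain $\|L_j\|_r\le(\epsilon/2)^j\exp(C_1n\int\phi(\bar u)d\lambda)$, and we sum over $j$. ∎

The next lemma uses anticoncentration of counts, as did Tang and Polyanskiy (2023) [17] for relative entropy.

**Lemma 7.3.** *Let $\mu_1,\dots,\mu_\ell$ be mutually absolutely continuous probabilities, and let $\bar\mu=\sum\pi_c\mu_c$ be a mixture with positive weights. For $p>1$ there is $C$ such that, for all integers $N_c\ge0$ with sum $N\ge1$,*

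$$R_p\Big(\bigotimes_c\mu_c^{N_c},\bar\mu^N\Big)\le Ce^{\mathcal I/p},\qquad\mathcal I=\sum_cN_c\log\frac{N_c}{N\pi_c}.$$

*Proof.* Generate $X\sim\bar\mu^N$ by first drawing independent labels from $\pi$. Let $\mathcal E$ be the event that the label counts are $(N_c)$. By Bayes' formula, the relevant density is $L=\Pr(\mathcal E\mid X)/\Pr(\mathcal E)$. Stirling's formula gives $\Pr(\mathcal E)\ge e^{-\ell}N^{-(\ell-1)/2}e^{-\mathcal I}$.

Choose $\delta>0$ so that the set $E_\delta$, on which all the posterior label probabilities $\pi_c(z)$ are at least $\delta$, has $\mu_c(E_\delta)\ge3/4$ for every $c$. For $z\in E_\delta$, $\theta\in[-\pi,\pi]^{\ell-1}$ and $\theta_\ell=0$,

$$\Big|\sum_c\pi_c(z)e^{i\theta_c}\Big|^2\le1-2\delta^2\sum_{c<\ell}(1-\cos\theta_c).$$

The labels are independent given $X$. If at least $N/2$ observations lie in $E_\delta$, Fourier inversion therefore gives $\Pr(\mathcal E\mid X)\le CN^{-(\ell-1)/2}$, and so $L\le Ce^{\mathcal I}$.

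Given $\mathcal E$, this condition fails with probability at most $e^{-N/8}$, by Hoeffding's inequality. In any case $L\le CN^{\ell/2}e^{\mathcal I}$. Hence

$$\mathbb EL^{p'}=\mathbb E(L^{p'-1}\mid\mathcal E)\le Ce^{(p'-1)\mathcal I}.\qquad∎$$

**Lemma 7.4.** *Assume (H1).*

*(a) If $\int\xi\,d\nu=0$, then $\mathbb E\Sigma(\xi)^2\le\tau n\int\xi^2d\nu$. If also $|\xi|\le1$, then $\mathbb E\exp(\Sigma(\xi)^2/(4\tau n))\le\sqrt2$.*

*(b) If $|\xi|\le1$, $x\ge1$ and $n(|\int\xi\,d\nu|+\int\xi^2d\nu)\le x$, then $\|\Sigma(\xi)\|_{L^x(P)}\le2\tau x$.*

*Proof.* (a) Apply (H1) to $g=e^{t\xi}$. For bounded $\xi$, expansion at $t=0$ gives the first claim, and the general case follows by approximation. If $|\xi|\le1$, Hoeffding's lemma gives $\mathbb Ee^{t\Sigma(\xi)}\le e^{\tau nt^2/2}$, which we integrate over $t\sim N(0,1/(2\tau n))$.

(b) Taking $g=e^{\pm\xi/\tau}$ gives $\mathbb Ee^{|\Sigma(\xi)|/\tau}\le2e^x$. Now use $y^x\le x^xe^{y-x}$ for $y\ge0$. ∎

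The last lemma deals with rare hidden states, whose laws may be far from $\mu$. Each such law is dominated by a multiple of a law close to $\mu$.

**Lemma 7.5.** *Assume (H1) and let $\epsilon\in(0,1)$. There is $\eta>0$, depending only on $r,\epsilon,\tau$, with the following property. Let $1+u_s=1+u(s,\cdot)$ be probability densities with respect to $\mu$, with $\int u_s\,\nu(ds)=0$. Suppose that, for $q\in\{2,r\}$,*

$$|u(s,z)|\le\widetilde V_q(s)U_q(z),\qquad\int U_q^qd\mu=1,\qquad\int\widetilde V_q^{q'}d\nu\le\eta .$$

*Then for each $x\ge r$ there is a function $w\ge1$ of $(\widetilde V_2,\widetilde V_r)$ such that $n\int(w-1)d\nu\le\epsilon x$ and, with probability at least $1-3e^{-x}$,*

$$R_{r'}\Big(\bigotimes_i(1+u_{S_i})\mu,\ \mu^n\Big)\le2e^{\epsilon x}\prod_iw(S_i).$$

*Proof.* Let $\beta\in(0,1)$, to be chosen below, and $\eta=\epsilon\beta^2/4$. Define

$$v_q=\beta(n/x)^{1/q'},\qquad y=\max(\widetilde V_2/v_2,\widetilde V_r/v_r),\qquad w=\max(1,y).$$

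Since $1<q'\le2$,

$$n\int\min(y,y^2)\,d\nu\le n\sum_q\int(\widetilde V_q/v_q)^{q'}d\nu\le\epsilon x/2. \tag{7.2}$$

This gives the bound on $\int(w-1)d\nu$.

Put $\tilde u_s=u_s/w(s)$ and $\bar u=n^{-1}\sum_i\tilde u_{S_i}$. Then $1+\tilde u_s$ is a probability density and $1+u_s\le w(s)(1+\tilde u_s)$. Let $\eta_0,C_1$ be the constants of Lemma 7.2 when its $\epsilon$ equals one. By that lemma and (7.1), it suffices to show that, with the stated probability,

$$C_1n\int\phi(\bar u)\,d\mu\le\epsilon x\qquad\text{and}\qquad n^{-1}\sum_i\|\tilde u_{S_i}\|_2^2\le\eta_0. \tag{7.3}$$

Fix $q$ and $z$, and let $\xi(s)=\tilde u_s(z)/(v_qU_q(z))$. Then $|\xi|\le\min(1,y)$. As $u(\cdot,z)$ is centred, we also have $|\int\xi\,d\nu|\le\int_{y>1}y\,d\nu$. By (7.2), Lemma 7.4(b) applies and gives

$$\|\bar u(z)\|_{L^x(P)}\le2\tau\beta\,(x/n)^{1/q}\,U_q(z).$$

Since $x\ge q$, Minkowski's inequality bounds the $L^x(P)$ norm of $\|\bar u\|_{L^q(\mu)}$ by $2\tau\beta(x/n)^{1/q}$. By Markov's inequality, $n\|\bar u\|_q^q\le(2e\tau\beta)^qx$ outside an event of probability at most $e^{-x}$.

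Next, $\|\tilde u_s\|_2\le v_2\min(1,y(s))$. Lemma 7.4(b), applied to $\min(1,y)^2$, shows in the same way that

$$n^{-1}\sum_i\|\tilde u_{S_i}\|_2^2\le\beta^2x^{-1}\,\Sigma(\min(1,y)^2)\le2e\tau\beta^2$$

outside an event of probability at most $e^{-x}$. A small enough $\beta$ gives (7.3). ∎

## 8. Proofs of the main results

### 8.1. Proof of Theorem 3.1

Fix $r\ge2$ and $0<\epsilon<1/(2\tau)$, and define $p_0$ by $1/p_0=1/\tau-2\epsilon$. Let $\eta$ be given by Lemma 7.5, and let $\eta_0,C_1$ be as in its proof. Put $\eta_1=\min(\eta_0,\epsilon/(10\tau C_1))$. The constants $C$ below do not depend on $n$, on the number $x\ge r$, or on the event considered.

**The partition.** By (H3), there are disjoint sets $G_1,\dots,G_\ell$ with masses $\nu_c>0$, whose complement $G_0$ has mass $\nu_0\le1/2$ as small as we wish, with the following property. Let $k^{(c)}$ be the $\nu$-average of $k_s$ over $G_c$, and let $\mu_c=k^{(c)}\mu$. Then, for some $\omega_c>0$,

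$$|k_s/k^{(c)}-1|\le\omega_c\quad(s\in G_c),\qquad\int\phi(\omega_c)\,d\mu_c\le\eta_1. \tag{8.1}$$

Let $\bar k$ be the average of $k_s$ over $\mathbb S\setminus G_0$, and $\bar\mu=\bar k\mu$. Set $u_s=k_s-1$ on $G_0$ and $u_s=\bar k-1$ elsewhere, so that $\int u_s\,\nu(ds)=0$.

After enlarging and rescaling the functions in (H2), we have $|k-1|\le V_qU_q$ with $\|U_q\|_q=1$, for $q\in\{2,r\}$. Moreover,

$$\bar k-1=-(1-\nu_0)^{-1}\int_{G_0}(k_s-1)\,\nu(ds).$$

Hence $|u|\le\widetilde V_qU_q$, where $\widetilde V_q$ equals $V_q$ on $G_0$ and the constant $2\int_{G_0}V_q\,d\nu$ elsewhere. We fix the partition with $\nu_0$ so small that $\int\widetilde V_q^{q'}d\nu\le\eta$.

Let $N_c$ be the number of $S_i$ in $G_c$. With $\psi(y,z)=y\log(y/z)-y+z$, put

$$\mathcal J=\sum_{c=1}^\ell\psi(N_c,n\nu_c).$$

We shall use the standard bounds

$$(\sqrt y-\sqrt z)^2\le\psi(y,z)\le(y-z)^2/z. \tag{8.2}$$

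Given $S$, the sample has law $M_0=\bigotimes_ik_{S_i}\mu$. Obtain $M_1$ by replacing the $i$th factor by $\mu_c$ whenever $S_i\in G_c$ with $c\ge1$. Obtain $M_2$ by replacing the same factors by $\bar\mu$. We pass from $M_0$ to $\mu^n$ through $M_1$ and $M_2$.

**Step 1: from $M_0$ to $M_1$.** The function

$$\xi_{c,z}(s)=1_{G_c}(s)\,\frac{k_s(z)/k^{(c)}(z)-1}{\omega_c(z)}$$

is centred and bounded by one. Write $\Sigma_c(z)=\Sigma(\xi_{c,z})$, so that $|\Sigma_c|\le N_c$. Let $\lambda_c$ be the probability proportional to $\phi(\omega_c)\mu_c$.

By (8.1), Lemma 7.2 applies in each nonempty cell, with $\lambda=\mu_c$ and $\bar u=\omega_c\Sigma_c/N_c$. Since $\phi(\theta\omega)\le\theta^2\phi(\omega)$ for $|\theta|\le1$, it gives

$$R_{r'}(M_0,M_1)\le2^\ell\exp\Big(C_1\eta_1\sum_c\int\frac{\Sigma_c^2}{N_c}\,d\lambda_c\Big).$$

Separating the cases $N_c\ge n\nu_c/4$ and $N_c<n\nu_c/4$, we see that

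$$\frac{\Sigma_c^2}{N_c}\le\frac{5\Sigma_c^2}{N_c+n\nu_c}+(\sqrt{N_c}-\sqrt{n\nu_c})^2 .$$

Therefore

$$R_{r'}(M_0,M_1)\le2^\ell\exp\Big(\frac{\epsilon\,\Xi}{2\tau}+\epsilon\mathcal J\Big),\qquad\Xi=\sum_c\int\frac{\Sigma_c^2}{N_c+n\nu_c}\,d\lambda_c. \tag{8.3}$$

We control $\Xi$ by the method of mixtures (de la Peña, Klass, and Lai, 2004 [6]). Fix points $z_c$ and real numbers $t_c$. Let $g=\exp(t_c\xi_{c,z_c}-\tau t_c^2/2)$ on $G_c$, and $g=1$ on $G_0$. Hoeffding's lemma gives $\int g^\tau d\nu\le1$, so (H1) yields

$$\mathbb E\exp\sum_c\big(t_c\Sigma_c(z_c)-\tau t_c^2N_c/2\big)\le1 .$$

Integrate over independent $t_c\sim N(0,1/(\tau n\nu_c))$ and use $N_c\le n$. This gives

$$\mathbb E\exp\sum_c\frac{\Sigma_c(z_c)^2}{2\tau(N_c+n\nu_c)}\le\prod_c(1+1/\nu_c)^{1/2}.$$

By Jensen's inequality in the variables $z_c$, we get $\mathbb Ee^{\Xi/(2\tau)}\le C$. Thus, with probability at least $1-e^{-x}$,

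$$R_{r'}(M_0,M_1)\le Ce^{\epsilon x+\epsilon\mathcal J}. \tag{8.4}$$

**Step 2: from $M_1$ to $M_2$.** Apply Lemma 7.3 with $\pi_c=\nu_c/(1-\nu_0)$. In its notation, $\mathcal J-\mathcal I=\psi(N,n(1-\nu_0))\ge0$. Hence

$$R_{p_0}(M_1,M_2)\le Ce^{\mathcal J/p_0}. \tag{8.5}$$

**Step 3: from $M_2$ to $\mu^n$.** Apply Lemma 7.5. Outside $G_0$ the function $w$ equals a constant $w_0$, with $n(w_0-1)\le2\epsilon x$. So, with probability at least $1-3e^{-x}$,

$$R_{r'}(M_2,\mu^n)\le2e^{3\epsilon x}\,W,\qquad W=\prod_{i:S_i\in G_0}w(S_i). \tag{8.6}$$

Combine (8.4)–(8.6) by means of (7.1). The last of these constants enters with the power $1/(r'p_0)\le1/\tau$, which is why this step comes last. With probability at least $1-4e^{-x}$, every symmetric event $A$ satisfies

$$P(A\mid S)\le Ce^{4\epsilon x}\,e^{(1/\tau-\epsilon)\mathcal J}\,W^{1/\tau}\,P_0(A)^{1/(p_0r'^2)}. \tag{8.7}$$

**Step 4: integration over the hidden process.** For $\kappa\in\{1,2,\dots\}^\ell$, let $g_\kappa=\kappa_c^2/(n\nu_c)$ on $G_c$ and $g_\kappa=w$ on $G_0$. Put

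$$\Pi_\kappa=\exp\Big(\sum_c(n\nu_c-\kappa_c^2)\Big)\prod_ig_\kappa(S_i).$$

Apply (H1) to $g_\kappa^{1/\tau}$ and use $y\le e^{y-1}$. This gives

$$\mathbb E\,\Pi_\kappa^{1/\tau}\le\exp\Big(\frac n\tau\int_{G_0}(w-1)\,d\nu\Big)\le e^{\epsilon x}.$$

For the particular choice $\kappa_c=\lfloor\sqrt{N_c}\rfloor+1$, the bounds (8.2) give

$$e^{\mathcal J}W=\Pi_\kappa\exp\sum_c\psi(N_c,\kappa_c^2)\le e^{4\ell}\Pi_\kappa,\qquad\mathcal J\ge\sum_c\big(|\kappa_c-\sqrt{n\nu_c}|-1\big)_+^2 .$$

Summing over all $\kappa$, we obtain

$$\mathbb E\big[e^{(1/\tau-\epsilon)\mathcal J}W^{1/\tau}\big]\le e^{4\ell+\epsilon x}\sum_\kappa\exp\Big(-\epsilon\sum_c\big(|\kappa_c-\sqrt{n\nu_c}|-1\big)_+^2\Big)\le Ce^{\epsilon x}.$$

**Conclusion.** Together with (8.7), this shows that for all $x\ge r$,

$$P(A)\le4e^{-x}+Ce^{5\epsilon x}P_0(A)^{1/(p_0r'^2)}.$$

If $P(A)>0$, take $x=r+\log(8/P(A))$. Then $P(A)\le CP_0(A)^{1/p_1}$, with $p_1=(1+5\epsilon)p_0r'^2$. As $\epsilon\to0$ and $r\to\infty$ we have $p_1\to\tau$, so we may arrange that $p_1<p$.

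Finally, let $T\ge0$ be symmetric with $\mathbb E_0T^p\le1$. Then $P(T>t)\le Ct^{-p/p_1}$, and so $\mathbb ET\le C$. The theorem follows by homogeneity. ∎

### 8.2. Proof of Theorem 3.2

**The representation and (H1).** Note that $\lambda_-\le1\le\lambda_+<\tau$. Choose $0<\delta\le\lambda_-/2$ with $\lambda_+-1+\delta\le(\tau-1)(1-\delta)$. We first find numbers $\rho_j>0$, with $\rho_j^2\le1-\delta$ and $\sum\rho_j<\infty$, such that

$$-\sum\rho_j^2v_{ij}^2\le\langle(\Gamma-I)v,v\rangle\le(\tau-1)\sum\rho_j^2v_{ij}^2. \tag{8.8}$$

For finite $D$, take $\rho_j^2=1-\delta$. For $D=\infty$, write $v=v'+v''$, where $v'$ carries the coordinates $j\le J$. Put $|v|_\gamma^2=\sum\gamma_jv_{ij}^2$ and $B_0=1+\delta^{-1}\max\gamma_j$. By (G),

$$|\langle(\Gamma-I)v,v\rangle-\langle(\Gamma-I)v',v'\rangle|\le2|v'|_\gamma|v''|_\gamma+|v''|_\gamma^2\le\delta|v'|^2+B_0|v''|_\gamma^2 .$$

Let $B=B_0\max(1,1/(\tau-1))$, and choose $J$ so that $B\gamma_j\le1-\delta$ for $j>J$. Then (8.8) holds with $\rho_j^2=1-\delta$ for $j\le J$ and $\rho_j^2=B\gamma_j$ for $j>J$.

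Let $\rho$ denote coordinatewise multiplication by $\rho_j$. By (8.8), the matrix $I+\rho^{-1}(\Gamma-I)\rho^{-1}$ lies between $0$ and $\tau I$, and its diagonal blocks are identities. Let $S$ be centred Gaussian with this covariance. The sample then has the law of

$$Z_{ij}=\rho_jS_{ij}+\sigma_jW_{ij},\qquad\sigma_j^2=1-\rho_j^2\ge\delta,$$

where the $W_{ij}$ are independent standard normal variables, independent of $S$.

Theorem 1 of [5] states, in particular, that (H1) holds for jointly Gaussian standard vectors of finite dimension whose joint covariance is at most $\tau I$. For $D=\infty$, apply it to the conditional expectations of a bounded $g$ given finitely many coordinates. Then use martingale convergence, and monotone convergence for unbounded $g$.

**(H2).** Take $\mathbb S=E$ to be the separable Hilbert space with norm $\|z\|^2=\sum\rho_jz_j^2$. It carries the standard product Gaussian law $\nu=\mu$. The density is given by the absolutely convergent series

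$$\log k(s,z)=\sum_j\Big(-\log\sigma_j+\frac{2\rho_js_jz_j-\rho_j^2(s_j^2+z_j^2)}{2\sigma_j^2}\Big).$$

For $0<\beta_j<1$, completing the square bounds the fraction by $(\alpha_js_j^2+\beta_jz_j^2)/2$, where

$$\alpha_j=\frac{(1-\beta_j)\rho_j^2}{\rho_j^2+\beta_j\sigma_j^2}<1-\beta_j .$$

For large $j$, take $\beta_j=\rho_j$, so that $\alpha_j\le\rho_j/\delta$. For the finitely many remaining $j$, take $\beta_j$ below $1/r$ and so close to it that $\alpha_j<1/r'$. Both sequences are then summable, with $\sup r\beta_j<1$ and $\sup r'\alpha_j<1$. Thus (H2) holds with

$$U_r(z)=\exp\Big(\sum\beta_jz_j^2/2\Big),\qquad V_r(s)=C\exp\Big(\sum\alpha_js_j^2/2\Big).$$

**(H3).** Let $s,t$ belong to a ball of radius $\theta\le1$ centred at $s^0$. By the Cauchy–Schwarz inequality,

$$\Big|\log\frac{k_s(z)}{k_t(z)}\Big|=\Big|\sum_j\frac{\rho_j}{\sigma_j^2}(s_j-t_j)\Big(z_j-\rho_j\frac{s_j+t_j}2\Big)\Big|\le\frac{2\theta}\delta\big(\|z-\rho s^0\|+1\big).$$

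Let $1+\omega_G$ be the exponential of the right side. Under $k_t\mu$, the variable $\|z-\rho s^0\|$ is stochastically at most $1+\|W_1\|$, which has all exponential moments. So $\int\omega_G^rk_t\,d\mu\to0$ as $\theta\to0$, uniformly in $s^0$ and $t$. Separability gives (H3), and part (a) follows from Theorem 3.1.

**Part (b).** Keep finitely many coordinates $j$, so that the largest eigenvalue of $\Gamma$ still exceeds $p$. The density $f$ of $P$ with respect to $P_0$ is proportional to $\exp(\langle(I-\Gamma^{-1})z,z\rangle/2)$. It belongs to $L^{p'}(P_0)$ only if $p'(1-1/\|\Gamma\|)<1$, that is, only if $\|\Gamma\|<p$. Its symmetrization is at least $f/n!$. Hence $R_p(P,P_0)=\infty$. ∎

### 8.3. Proof of Theorem 3.3

We may assume that $\epsilon\le1$ and $\mu(\mathcal W)\le\delta\le1/2$. Collapse the complement of $\mathcal W$ to one point, and keep the notation $\mu$ for the image law. The conditional densities become $1+u_s$, where $u_s=k_s-1$ on $\mathcal W$ and

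$$u_s=-\frac1{1-\mu(\mathcal W)}\int_{\mathcal W}(k_s-1)\,d\mu$$

at the new point. Let $L_S$ be the symmetrization of $\prod(1+u_{S_i})$. Put $L=\mathbb EL_S$ and $\bar u=n^{-1}\sum u_{S_i}$. By Hölder's inequality, it suffices to show that $\|L-1\|_{p'}\to0$ as $\delta\to0$, uniformly in $n$ and $\mathcal W$.

(a) By (H2), $k\in L^2(\nu\otimes\mu)$, so

$$\iint u^2\,d\mu\,d\nu\le2\int\!\!\int_{\mathcal W}(k-1)^2\,d\mu\,d\nu\to0$$

uniformly. Using also Lemma 7.4(a), we see that $n^{-1}\sum\|u_{S_i}\|_2^2$ and $n\|\bar u\|_2^2$ tend to zero in mean. Lemma 7.2 with $r=2$ gives $\|L_S-1\|_2\to0$ in probability. As $\|L_S-1\|_1\le2$, it follows that $\|L-1\|_1\to0$ uniformly.

For $\tau<p_1<p$, Theorem 3.1 gives $\|L\|_{p_1'}\le C$. We conclude by interpolation, since $1<p'<p_1'$.

(b) Let $r=\max(2,p')$. Now $|u_s|\le U:=C(1_{\mathcal W}+\delta)$, and $\int\phi(U)d\mu\le C\delta$. For small $\delta$, Lemma 7.2 therefore applies for every $S$. With $\xi_z(s)=u_s(z)/U(z)$,

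$$n\int\phi(\bar u)\,d\mu\le\int n^{-1}\Sigma(\xi_z)^2\,\phi(U(z))\,\mu(dz).$$

Once $C_1\int\phi(U)d\mu\le1/(4\tau)$, Jensen's inequality and Lemma 7.4(a) give $\|L-1\|_r\le\mathbb E\|L_S-1\|_r\le\sqrt2\,\epsilon$. Since $\epsilon$ is arbitrary, this completes the proof. ∎

### 8.4. Proof of Theorem 3.4

With finite covers we can take $\nu_0=0$ in Section 8.1, so that $M_2=\mu^n$. Inequalities (8.3) and (8.5) use neither (H1) nor (H2). Apply them with $\tau=1$, and with $\epsilon$ and $r$ such that $r'p_0\le p$. This gives

$$P(A\mid S)\le Ce^{\Xi+\mathcal J}P_0(A)^{1/p}.$$

By the definition of $\Xi$ and (8.2),

$$\Xi+\mathcal J\le\frac Cn\int\Sigma(\xi)^2\,\Lambda(d\xi),$$

where $\Lambda$ is a fixed probability on the functions $\xi_{c,z}$ and $1_{G_c}-\nu_c$. These functions are centred and bounded by one.

For such functions, the Fuk–Nagaev inequality for α-mixing sequences (Rio, 2017 [15], Theorem 6.2) gives

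$$P(|\Sigma(\xi)|>t)\le C\Big(1+\frac{t^2}{Cn\kappa}\Big)^{-\kappa/2}+Cn\kappa^at^{-a-1},\qquad t>0,\ \kappa\ge1,$$

where $C$ depends only on the mixing bound. Take $\kappa=\log n$ and $t_0=B\sqrt{n\log n}$, with $B$ so large that the first term is at most $Cn^{-a-1}$ for $t\ge t_0$. Integrating over $t_0\le t\le n$ gives

$$\mathbb E(\Sigma(\xi)^2-t_0^2)_+\le Ct_0^2\,(\log n/n)^{(a-1)/2}.$$

By Markov's inequality, $\int\Sigma(\xi)^2\Lambda(d\xi)\le2t_0^2$ outside an event of probability at most $C(\log n/n)^{(a-1)/2}$. Outside that event $e^{\Xi+\mathcal J}\le n^C$, which proves the theorem. ∎
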